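\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Converse of Noether's Theorem for Higher-order\\
Isoperimetric Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary regular Lagrangian of any order, subject to a
generic delayed isoperimetric constraint of twist type. We prove that
every constant of motion given by a multiple integral along the
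trajectory, with a smooth integrand that may also depend on finitely
many pointwise values, is a polynomial in the Noether constants of
point symmetries. For scalar mechanical problems of twist type this
holds if and only if the Euler--Lagrange equation is nonlinear. For
general Lagrangians satisfying a Legendre condition, with delays also
in the derivatives, we show that a symmetry which moves time has a
conservation law without memory only if the extremals depend locally
on finitely many parameters.
\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} attaches a constant of motion to each
group of transformations of time and state that leaves a variational
problem invariant. Without delays these constants are far from being
all. The Runge--Lenz vector comes from no such group, and a regular
problem of order $m$ in $\R^n$ has locally $2mn$ independent
time-dependent constants of motion. Theorems asserting that the visible
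symmetries account for everything, such as that of Bruns \cite{Bruns},
concern particular systems and algebraic integrals.

For problems with a delay $\tau$, the Euler--Lagrange equations go back
to \cite{Elsgolts,Hughes}. A Noether theorem was proposed by Frederico
and Torres \cite{FT} and pursued for nonsmooth, isoperimetric and
higher-order problems in \cite{FOT,FLBP,FL}. The constants sought there
are \emph{pointwise}: they depend on finitely many derivatives of the
trajectory at finitely many instants. Frederico and Lazo \cite{FL}
obtain them along those extremals on which a certain flux vanishes.
Dorodnitsyn, Kozlov and Meleshko \cite{DKM,DKM2} also need, in general,
an additional constraint. No such condition is necessary if the integral
of the flux over one delay interval is added to the constant; see
\cite{BS} for laws of this kind and \cite{DKM,PH} for the underlying
identity. Two questions remain. Are there other constants of motion?
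Can the memory integral be avoided?

We answer the first question when the Lagrangian is regular but
otherwise arbitrary, and the delay enters through a generic twist
coupling of $q(t)$ and $q(t-\tau)$. We admit constants of motion with
any order of derivatives, any number of integrations and any smooth
dependence on time. All of them turn out to be polynomials in the
Noether constants of point symmetries, and no nontrivial one is
pointwise. We answer the second question for the Lagrangians of
\cite{FL}, assumed smooth and subject only to a Legendre condition. A
pointwise law for the energy forces the extremals to depend locally on
finitely many parameters. For a scalar analytic Lagrangian it forces the
delay to disappear from the Euler--Lagrange equation. We make no claim
about arbitrary functionals of the trajectory.

One step, Lemma~\ref{lem:hidden}, uses the method of formal symmetries
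from the theory of integrable lattices \cite{LY,Yamilov}. For scalar
first-order problems the obstructions that appear in it are the first
integrability conditions of that theory. Here they are needed for
systems, for higher-order Lagrangians, and for a single symmetry of any
order.

Section~\ref{sec:prelim} fixes the notation and recalls Noether's
theorem with memory. The converse (Theorem~\ref{thm:main}) is proved in
Section~\ref{sec:converse}, and the rigidity of pointwise laws
(Theorem~\ref{thm:point} and Corollary~\ref{cor:scalar}) in
Section~\ref{sec:point}. Section~\ref{sec:ex} contains applications and
examples on the role of the hypotheses.

\section{Preliminaries}
\label{sec:prelim}

All functions are $C^\infty$. For $q:\R\to\R^n$ put
$q_k(t)=q(t+k\tau)$, $k\in\Z$. We call $k$ the \emph{site} of the
variables $q_k^{(i)}$. A \emph{local function} is a function of $t$ and
of finitely many of these variables. We write $D$ for the total time
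derivative and $S$ for the shift $t\mapsto t+\tau$,
$q_k\mapsto q_{k+1}$, and we set
\[
\delta_k=\sum_{i\ge0}(-D)^i\frac{\partial}{\partial q_k^{(i)}},\qquad
\cE=\sum_kS^{-k}\delta_k,\qquad
X_Q=\sum_{i,k}D^iS^kQ\cdot\frac{\partial}{\partial q_k^{(i)}}.
\]
The operator $\cE$ annihilates the images of $D$ and of $S-1$. For the
formal calculus of variations we refer to \cite{Olver,PH}.

\begin{problem}[Higher-order isoperimetric problem with time delay \cite{FL}]
\label{pb}
Minimize $\int_{t_1}^{t_2}L\,dt$ subject to $\int_{t_1}^{t_2}g\,dt=l$,
with prescribed history and terminal values. Here $L$ and $g$ depend on
$t$ and on $q_0^{(i)},q_{-1}^{(i)}$, $0\le i\le m$, with $m\ge1$.
\end{problem}

A normal extremizer satisfies on $[t_1,t_2-\tau]$ the equation
\begin{equation}
\label{eq:EL}
E:=\cE F=\delta_0F+S\delta_{-1}F=0,\qquad F=L-\lambda\cdot g,
\end{equation}
for some multiplier $\lambda$, which we fix. This equation involves
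neither the horizon nor the boundary data, and it is the one we study.
An \emph{extremal} is a smooth solution of \eqref{eq:EL} on $\R$.

\begin{definition}[Invariance up to gauge terms]
Let $\eta(t)$ be $\tau$-periodic, so that the flow of
$\eta(t)\partial_t+\xi(t,q)\cdot\partial_q$ preserves the delay. We say
that $Q=\xi-\eta\dot q$ is a \emph{symmetry} if there are local
functions $\Phi,\Psi$ with
\begin{equation}
\label{eq:inv}
X_QF+D(\eta F)=D\Phi+(S-1)\Psi .
\end{equation}
\end{definition}

\begin{theorem}[Noether's theorem with memory, cf.\ \cite{BS,DKM,PH}]
\label{thm:noether}
Let $Q$ be a symmetry, and define its \emph{flux} by
$J=\Psi+S^{-1}Q\cdot\delta_{-1}F$. There is a local function $A$ with
$Q\cdot E=DA+(S-1)J$. Hence the \emph{Noether constant}
\begin{equation}
\label{eq:N}
N=A(t)+\int_t^{t+\tau}J(s)\,ds
\end{equation}
is independent of $t$ along every extremal.
\end{theorem}

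\begin{proof}
Integration by parts gives a local function $\Pi$ such that
\[
X_QF=Q\cdot\delta_0F+S^{-1}Q\cdot\delta_{-1}F+D\Pi
=Q\cdot E-(S-1)(S^{-1}Q\cdot\delta_{-1}F)+D\Pi .
\]
Take $A=\Phi-\eta F-\Pi$.
\end{proof}

\begin{remark}
A change of gauge terms adds to $N$ a quantity that is constant along
every smooth function. Since two functions can be joined between distant
intervals, this quantity is a number. For autonomous $F$, the constant
given by $\eta=1$, $\xi=0$ is the \emph{energy}. Up to sign and a total
derivative, its flux is the expression that is assumed to vanish in
\cite{FL}.
\end{remark}

\begin{definition}[Constant of motion with memory]
\label{def:C}
Let $u$ be a finite list of the variables $q_k^{(i)}$, and let
$\theta_1,\dots,\theta_p\in\R$. A \emph{memory functional of degree}
$d\ge0$ is an expression
\begin{equation}
\label{eq:C}
C_t[q]=\int_{[t,t+\tau]^d}
B\bigl(t,u(t+\theta_1),\dots,u(t+\theta_p);\,
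s_1,u(s_1);\dots;s_d,u(s_d)\bigr)\,ds_1\cdots ds_d
\end{equation}
with $B$ smooth. It is \emph{pointwise} if $d=0$. It is a
\emph{constant of motion} if it is independent of $t$ along every
extremal.
\end{definition}

Memory functionals form an algebra that contains the Noether constants.
Since $u$ may involve several sites, integrals over any fixed number of
delay intervals are included.

\section{The converse of Noether's theorem for isoperimetric problems with time delay}
\label{sec:converse}

In this section
\begin{equation}
\label{eq:F}
F=L(t,q,\dots,q^{(m)})-W(q_0,q_{-1}),
\end{equation}
where the Hessian $L_{mm}$ of $L$ with respect to $q^{(m)}$ is
everywhere invertible. This covers Problem~\ref{pb} with a regular
delay-free Lagrangian and $g=g(q_0,q_{-1})$, in which case
$W=\lambda\cdot g$. Subscripts $1$ and $2$ denote derivatives with
respect to the two arguments $x,y\in\R^n$ of $W$. We always assume the
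twist condition
\begin{itemize}
\item[(T)] all the maps $y\mapsto W_1(x,y)$ and $x\mapsto W_2(x,y)$ are
diffeomorphisms of $\R^n$.
\end{itemize}
Put $a=W_{12}=(\partial^2W/\partial x^i\partial y^j)$ and
$\ell=\log|\det a|$. We use one of two further hypotheses.
\begin{itemize}
\item[(A)] (A1) If matrix functions satisfy $M(x)a(x,y)=a(x,y)M'(y)$ for
all $x,y$, then $M=M'$ is a constant multiple of the identity. (A2) The
matrix $\ell_{12}$ is invertible at some point and is not a constant
multiple of $a$.
\item[(B)] $n=1$, $L=\frac12(q^{(m)})^2$, and $E$ is not affine.
\end{itemize}

\begin{remark}
\label{rem:A}
Conditions (T) and (A) do not involve $L$, and they are unchanged when
$W$ is multiplied by a nonzero number. Condition (A) is generic. Indeed,
$M'(y_0)$ commutes with all the matrices
$a(x,y_0)^{-1}a(x,y)a(x',y)^{-1}a(x',y_0)$, so (A1) holds as soon as two
of them have only scalars in their common commutant. This property and
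(A2) are open, and they are attained by an arbitrarily small
perturbation of $W$ near finitely many points.

For $n=1$, (A1) is automatic, and \emph{(A) says exactly that $a$ is not
the product of a function of $x$ and a function of $y$}. To see this,
suppose that $\ell_{12}=\beta a$ with a constant $\beta\ne0$. Then
$\ell_{11}-\frac12\ell_1^2$ is a function $\phi(x)$, so each
$\ell_1(\cdot,y)$ is a solution on $\R$ of $v'=\frac12v^2+\phi$. By (T),
$\ell_1(0,y)=\beta W_1(0,y)+\mathrm{const}$ takes all real values. This
is impossible, since solutions with large initial values blow up.
\end{remark}

\subsection{Extremals and Jacobi fields with time delay}

For \eqref{eq:F} we have $E=\delta_0L-G$, where
$G=W_1(q_0,q_{-1})+W_2(q_1,q_0)$. We regard $a$ and $\ell$ as functions
of $(q_0,q_{-1})$. The linearization of \eqref{eq:EL} is the Jacobi
equation
\begin{equation}
\label{eq:Jac}
P\varphi=a\,S^{-1}\varphi+(Sa^{T})\,S\varphi ,
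\end{equation}
where $P$ is a formally self-adjoint differential operator with leading
term $(-1)^mL_{mm}D^{2m}$. We call $w=(q_0,q_{-1})$ the \emph{Cauchy
datum} of $q$. Let $\cA$ be the algebra of local functions, two of them
being identified if they agree along all extremals.

\begin{lemma}[Free Cauchy data]
\label{lem:free}
\leavevmode
\begin{enumerate}
\item[(i)] Let $I$ be an open interval of length at most $\tau$. Every
smooth $w:I\to\R^{2n}$ is the Cauchy datum of a unique solution of
\eqref{eq:EL} on $I+\tau\Z$. Each $q_k(s)$ is a smooth function of $s$
and of a finite jet of $w$ at $s$. The same holds for \eqref{eq:Jac}.
\item[(ii)] There is an extremal with arbitrarily prescribed germs of
$w$ at finitely many instants that are distinct modulo $\tau$.
\item[(iii)] An element of $\cA$ is, in a unique way, a function of $t$
and of a finite jet of $w$. It is also, in a unique way, a function of
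$t$ and of finitely many \emph{state variables} $q_k^{(i)}$, $k\in\Z$,
$i<2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T), the equation $S^kE=0$ can be solved for $q_{k+1}$ and for
$q_{k-1}$. This recursion gives (i).

For (ii), use (i) to move the instants into an interval
$(t_*,t_*+\tau)$. Choose $w$ near $[t_*,t_*+\tau]$ with the prescribed
germs, equal to zero near $t_*$, and equal near $t_*+\tau$ to the datum
that (i) then produces there. The recursion gives functions $x_k$ with
$(x_0,x_{-1})=w$. By uniqueness, $x_k(s+\tau)=x_{k+1}(s)$ for $s$ near
$t_*$. Thus $q(s+k\tau)=x_k(s)$ defines an extremal.

In (iii), the two representations exist because $S^kE=0$ can be solved
for $q_{k\pm1}$ and for $q_k^{(2m)}$. The first is unique by (ii). For
the second, regard $S^kE=0$, $|k|\le k_0$, as an ordinary differential
system with $q_{\pm(k_0+1)}$ given. It has a local solution with any
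initial values of the state variables, and (i) and (ii) extend this
solution to an extremal.
\end{proof}

When we speak of the sites on which $f\in\cA$ depends, we refer to the
state variables. Looking at the largest site shows that
\begin{equation}
\label{eq:site}
\text{if $(S-1)f$ depends only on $t$, then so does $f$.}
\end{equation}
In the same variables, put
$\cD f=\sum_kS^{-k}(\partial f/\partial\dot q_k)$. This operator
annihilates the image of $S-1$ and the functions of $t$, and it commutes
with multiplication by $\tau$-periodic functions of $t$.

We call $Q\in\cA^n$ a \emph{local Jacobi field} if it solves
\eqref{eq:Jac} along every extremal.

\begin{lemma}[Absence of hidden symmetries]
\label{lem:hidden}
Under (A) or (B), every local Jacobi field has the form
$Q=\xi(t,q)-\eta(t)\dot q$ with $\eta$ $\tau$-periodic.
\end{lemma}

\begin{proof}
\emph{Step 1: a formal transfer operator.} We use formal series
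$r_0D^\rho+r_1D^{\rho-1}+\cdots$, multiplied by Leibniz's rule, whose
coefficients are matrices over $\cA$. The shift $S$ acts on the
coefficients, and $O(j)$ denotes a series of order at most $j$. A series
with invertible leading coefficient is invertible. The equation
\begin{equation}
\label{eq:Ric}
P=(Sa^T)\Gamma+a\,(S^{-1}\Gamma)^{-1}
\end{equation}
determines, one coefficient after another, a series
\[
\Gamma=(Sa^T)^{-1}P+O(-2m)=\gamma D^{2m}+\cdots,\qquad
\gamma=(-1)^m(Sa^T)^{-1}L_{mm}.
\]
By Lemma~\ref{lem:free}, the derivative of $f\in\cA^n$ along a Jacobi
field $\varphi$ is $U\varphi+VS^{-1}\varphi$, with unique differential
operators $U$ and $V$. Put $f^\sharp=U+V(S^{-1}\Gamma)^{-1}$. Then
$(Df)^\sharp=D\circ f^\sharp$, and \eqref{eq:Jac} and \eqref{eq:Ric}
give $(Sf)^\sharp=(Sf^\sharp)\Gamma$.

Let $R=Q^\sharp=r_0D^\rho+r_1D^{\rho-1}+\cdots$, with $r_0\neq0$ unless
$R=0$. Apply $\sharp$ to the Jacobi equation for $Q$. The coefficients
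of that equation depend only on $t$, $q_{\pm1}$ and $q_0^{(i)}$,
$i\le2m$, so their derivatives contribute $O(2m)$. We obtain
\begin{equation}
\label{eq:key}
\Gamma R-(SR)\Gamma=O\bigl(\max\{2m,\rho-2m\}\bigr).
\end{equation}

\emph{Step 2: the leading coefficient.} Suppose that $\rho\ge1$. The
terms of order $\rho+2m$ in \eqref{eq:key} give
$Sr_0=\gamma r_0\gamma^{-1}$. Since $\gamma$ involves only the sites $0$
and $1$, inspection of the largest and the smallest site shows that
$r_0$ involves only the site $0$. Transposing, we get
\[
(Sr_0^T)\,a(q_1,q_0)=a(q_1,q_0)\,(L_{mm}r_0L_{mm}^{-1})^T .
\]
Fix all variables except $q_0,q_1$ and apply (A1). It follows that $r_0$
is a scalar $\tau$-periodic function $\alpha(t)\not\equiv0$.

\emph{Step 3: under (A), $\rho\le1$.} Suppose that $\rho\ge2$. The terms
of order $\rho+2m-1$ give
\[
Sr_1-\gamma r_1\gamma^{-1}+\rho\alpha\,(D\gamma)\gamma^{-1}=2m\dot\alpha .
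\]
Take the trace and apply $\cD$. With $\sigma=\log|\det L_{mm}|$, we get
$\cD D\ell=\cD D\sigma$ at any time where $\alpha\ne0$. If $m\ge2$, then
$D\sigma$ involves only the site $0$. If $m=1$, then $D\sigma$ is affine
in $G$, with coefficients that involve only the site $0$. In both cases
\begin{equation}
\label{eq:first}
\ell_1(q_0,q_{-1})+\ell_2(q_1,q_0)=\beta G+\beta_0,
\end{equation}
where the matrix $\beta$ and the vector $\beta_0$ involve only $t$ and
the site $0$. Fix all their arguments except $q_0$, and differentiate
with respect to $q_{-1}$ and to $q_1$. This gives
\[
\ell_{12}(x,y)=\beta(x)a(x,y)=a(x,y)\beta(y)^T .
\]
By (A1), $\beta$ is a constant scalar, which contradicts (A2).

\emph{Step 4: under (B), $\rho\le1$.} Suppose again that $\rho\ge2$. Now
$\sigma=0$, so the right-hand side of \eqref{eq:first} vanishes. Hence
$a=\kappa e^{h(x)-h(y)}$ for a function $h$ and a constant
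$\kappa\neq0$. Moreover $P=(-1)^mD^{2m}-b$, where $b=W_{11}+SW_{22}$. By
the symmetry of the third derivatives of $W$, the computation of Step~1
takes the sharper form
\[
\Gamma R-(SR)\Gamma=(S\chi-\chi)\Gamma+O\bigl(\max\{0,\rho-2m\}\bigr),
\qquad \chi=h'(q_0)Q .
\]
Replace $R$ by $e^{h(q_0)}Re^{-h(q_0)}+\chi$, which has the same leading
term, and $\Gamma$ by $(-1)^m\kappa\,e^{h(q_1)}\Gamma e^{-h(q_0)}$. Then
$\Gamma=D^{2m}+\pi D^{2m-1}+\cdots$ with $\pi=-2mh'(q)\dot q$, and
\begin{equation}
\label{eq:key2}
\Gamma R-(SR)\Gamma=[\Gamma,\chi]+O\bigl(\max\{0,\rho-2m\}\bigr).
\end{equation}
The commutator has order at most $2m-1$. The terms of order $\rho+2m-1$
give $(S-1)r_1=2m\dot\alpha$, so $r_1=r_1(t)$ by \eqref{eq:site}. Those
of order $\rho+2m-2$ show that
\[
(S-1)r_2+\rho\alpha D\pi+\dot\alpha\pi
\]
depends only on $t$. Note that $\ddot q$ is either a state variable or a
function of $q_{-1},q_0,q_1$. Applying $\cD$ therefore gives
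$2\rho\alpha h''(q)\dot q+\dot\alpha h'(q)=0$, whence $h''=0$. If the
constant $h'$ were not zero, $W_2(\cdot,y)$ would not be onto. So $a$ is
constant, $\chi=0$ and $b=b(q_0)$.

Now $\Gamma=D^{2m}+v+O(-2m)$ with $v=(-1)^{m+1}b$, and the right-hand
side of \eqref{eq:key2} has order less than $\rho-1$. The terms of order
$\rho+2m-j$, $1\le j\le2m$, give
\[
(S-1)r_j=\sum_{i=1}^{j}\binom{2m}{i}D^ir_{j-i}.
\]
By induction and \eqref{eq:site}, $r_1,\dots,r_{2m}$ depend only on $t$.
The terms of order $\rho-1$ then show that
$(S-1)r_{2m+1}+\rho\alpha Dv+2m\dot\alpha v$ depends only on $t$.
Applying $\cD$ gives $b'=0$. So $E$ is affine, contrary to (B).

\emph{Step 5: conclusion.} Let $U,V$ be the operators associated with
$Q$. We have shown that $U+V(S^{-1}\Gamma)^{-1}$ has order at most $1$,
where $\Gamma$ is the series of Step~1. Reversal of time replaces
$W(x,y)$ by $W(y,x)$ and preserves all the hypotheses. For the reversed
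problem the same result says that $U+V\widetilde\Gamma$ has order at
most $1$, where $\widetilde\Gamma=a^{-1}P+O(-2m)$. The series
$\widetilde\Gamma-(S^{-1}\Gamma)^{-1}$ has order $2m\ge2$ and an
invertible leading coefficient. Since $V$ is a differential operator, it
follows that $V=0$. Thus $U=R$ has order at most $1$, and by Step~2 the
coefficient of $D$ in $U$ is a scalar periodic function $-\eta(t)$.
\end{proof}

\subsection{Completeness of the Noether constants with time delay}

Let $\delta=(\delta_0,\delta_{-1})$ denote the Euler operator with
respect to $w$, acting on functions of time and of jets of $w$. For
$Q\in\cA^n$ put
\[
K_Q=(-a\,S^{-1}Q,\;a^TQ)\in\cA^{2n}.
\]
If $Q=\xi-\eta\dot q$ with $\eta$ periodic, put also
\[
\Omega(t,x,y)=W_1\cdot\xi(t,x)+W_2\cdot\xi(t-\tau,y)+\dot\eta W .
\]
Direct differentiation gives
\begin{equation}
\label{eq:Omega}
X_QW+D(\eta W)=\Omega,\qquad
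K_Q+\delta(W_2\cdot S^{-1}Q)=(0,\Omega_y).
\end{equation}

\begin{lemma}[The symmetries and their fluxes]
\label{lem:sym}
Let $Q=\xi-\eta\dot q$ with $\eta$ periodic. Then $Q$ is a symmetry if
and only if it is a local Jacobi field and $\Omega_{xy}=0$. In that case
it has a flux with $\delta J=K_Q$. Under (A) or (B), the symmetries form
a finite-dimensional space.
\end{lemma}

\begin{proof}
The linearization of $E$ is self-adjoint. Hence
$\cE(X_QF)=\cE(Q\cdot E)$ coincides along extremals with $X_QE$, and the
equation $X_QE=0$ is \eqref{eq:Jac} for $Q$. By \eqref{eq:Omega}, the
derivative of $\cE(X_QF)$ with respect to $q_{-1}$ is $-\Omega_{xy}$.
For a symmetry $\cE(X_QF)$ vanishes identically, so both conditions are
necessary.

Conversely, if they hold, write $\Omega=\Psi_0(t,q_0)+\Psi(t,q_{-1})$.
Then
\[
X_QF+D(\eta F)=F_1+(S-1)\Psi,\qquad F_1=X_QL+D(\eta L)-\Psi_0-S\Psi .
\]
The expression $\delta_0F_1=\cE(X_QF)$ contains only $t$ and derivatives
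of $q_0$, and it vanishes along extremals. By Lemma~\ref{lem:free} it
vanishes identically, so $F_1$ is a total derivative. Thus $Q$ is a
symmetry with flux $J=\Psi-W_2\cdot S^{-1}Q$, and $\delta J=K_Q$ by
\eqref{eq:Omega}.

It remains to bound the dimension. The equation $\Omega_{xy}=0$ says
that the vector field $Z(t)=(\xi(t,x),\xi(t-\tau,y))$ on $\R^{2n}$
satisfies $\mathcal L_{Z}\mathsf g=-\dot\eta\,\mathsf g$, where
$\mathsf g=a_{ij}\,dx^idy^j$ is the pseudo-Riemannian metric used in
\cite{KM}. Its trace is
\begin{equation}
\label{eq:trace}
\ell_1\cdot\xi(t,x)+\ell_2\cdot\xi(t-\tau,y)
+\operatorname{div}\xi(t,x)+\operatorname{div}\xi(t-\tau,y)+n\dot\eta=0 .
\end{equation}
An infinitesimal homothety is an affine vector field, so it is
determined by its $1$-jet at one point \cite[Chapter~VI]{KN}. Hence the
homotheties of the form $(\zeta(x),\zeta'(y))$ make up a
finite-dimensional space $\mathfrak h$.

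Assume (A). If $(0,\zeta')\in\mathfrak h$, then differentiating its
trace equation in $x$ gives $\ell_{12}\zeta'=0$. So this field vanishes
on an open set, and hence everywhere. The same holds for $(\zeta,0)$.
Therefore either component determines an element of $\mathfrak h$, and
$\xi(t\pm\tau,\cdot)$, $\xi(t,\cdot)$ and $\dot\eta(t)$ are fixed linear
functions of $Z(t)$. Evaluate \eqref{eq:Jac} for $Q$ at $q_0=x$, the
other state variables being zero. This expresses
$\partial_t^{2m}\xi(t,x)$ linearly through
$\eta(t),Z(t),\dots,Z^{(2m-1)}(t)$, with smooth coefficients independent
of $Q$. The values of $\xi(t,\cdot)$ at finitely many fixed points
determine $Z(t)$. So $(\eta,Z)$ solves a fixed linear ordinary
differential system.

Assume (B). By Remark~\ref{rem:A} we may suppose that $\ell=h(x)+k(y)$.
Along extremals $(-1)^mq^{(2m)}=G$, so \eqref{eq:Jac} for $Q$ reads
\[
(-1)^m\bigl(D^{2m}Q+\eta q^{(2m+1)}\bigr)=X_\xi G .
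\]
Neither $q^{(2m)}$ nor the right-hand side depends on the state
variables $\dot q,\dots,q^{(2m-1)}$. The coefficients of
$\dot q\,q^{(2m-1)}$ and of $q^{(2m-1)}$ therefore give
\begin{equation}
\label{eq:affine}
\xi=M(t)q+f(t),\qquad \dot M=(m-\tfrac12)\ddot\eta .
\end{equation}
In particular, $M$ is periodic. By \eqref{eq:trace}, the products
$h'(q)\xi(t,q)$ and $k'(q)\xi(t,q)$ are independent of $q$. Suppose that
$\xi\not\equiv0$. Then $h'$ and $k'$ are constant, hence zero by (T).
Now $2M+\dot\eta=0$, which with \eqref{eq:affine} and periodicity gives
$\dot\eta=M=0$. Equation \eqref{eq:Jac} then yields $b'(q)f(t)=0$, where
$b'\not\equiv0$ by (B). This is a contradiction. So $\xi=0$, and $\eta$
is constant by \eqref{eq:trace}.
\end{proof}

\begin{lemma}[Conserved forms]
\label{lem:form}
Assume (A) or (B), and let $K\in\cA^{2n}$. Suppose that every instant
lies in an open interval $I$, of length less than $\tau$, such that
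$K=\delta Y$ on $I+\tau\Z$. Here $Y$ is, on each $I+k\tau$, a function
of time and of a finite jet of $w$, and $SY=Y$ along extremals. Then
$K=K_Q$ for a symmetry $Q$.
\end{lemma}

\begin{proof}
Write $K=(K',K'')$ and put $Q=(a^T)^{-1}K''\in\cA^n$. Fix an extremal
and an interval $I$ as in the statement. By Lemma~\ref{lem:free}(i),
there is a Jacobi field $\psi$ on $I+\tau\Z$ with $K_\psi=K$ on $I$. Let
$\varphi$ be a Jacobi field whose Cauchy datum on $I$ has compact
support, and consider
\[
\int_{I+k\tau}K\cdot(\varphi,S^{-1}\varphi)\,ds,\qquad
\int_{I+k\tau}K_\psi\cdot(\varphi,S^{-1}\varphi)\,ds .
\]
The first integral is the variation of $\int_{I+k\tau}Y\,ds$, so it is
independent of $k$. By \eqref{eq:Jac}, the increment of the second from
$k$ to $k+1$ is $\int_{I+k\tau}(\varphi\cdot P\psi-\psi\cdot P\varphi)\,ds=0$.
The two integrals thus agree for all $k$. The datum of $\varphi$ on
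$I+k\tau$ is an arbitrary test function, so $K=K_\psi$ on $I+\tau\Z$,
and $Q=\psi$ there.

Hence $Q$ is a local Jacobi field and $K=K_Q$. By
Lemma~\ref{lem:hidden}, $Q=\xi-\eta\dot q$ with $\eta$ periodic. By
\eqref{eq:Omega}, $(0,\Omega_y)$ is locally an Euler--Lagrange
expression. Its linearization is therefore self-adjoint, which gives
$\Omega_{xy}=0$. Now apply Lemma~\ref{lem:sym}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Converse of Noether's theorem with time delay]
\label{thm:main}
Let $F$ have the form \eqref{eq:F} and satisfy (T) together with (A) or
(B). Let $N_1,\dots,N_\nu$ be the Noether constants of a basis of the
symmetries. Then every constant of motion of degree $d$ coincides, along
all extremals, with a polynomial in $N_1,\dots,N_\nu$ of degree at most
$d$ with constant coefficients. In particular, a pointwise constant of
motion takes the same value on all extremals.
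\end{theorem}

\begin{proof}
By Lemma~\ref{lem:free} we may assume in \eqref{eq:C} that $u$ is a jet
of $w$ and that $0=\theta_1<\dots<\theta_p<\tau$. We may also assume
that $B$ is symmetric in the $d$ \emph{slots} $(s_i,u(s_i))$. Put
$\Sigma_t=t+\{\theta_1,\dots,\theta_p\}+\tau\Z$, and call the values
$u(t+\theta_j)$ the \emph{samples}. We use induction on $d$.

Let $d=0$, and let $q,q'$ be extremals. Choose $t,t'$ with
$\Sigma_t\cap\Sigma_{t'}=\emptyset$. By Lemma~\ref{lem:free}(ii), some
extremal $q''$ has the samples of $q$ at $t$ and those of $q'$ at $t'$.
Then $C_t[q]=C_t[q'']=C_{t'}[q'']=C_{t'}[q']$.

Now let $d\ge1$.

\emph{Step 1: a kernel attached to $C$.} Fix $t$ and the samples. Every
$s\notin\Sigma_t$ is congruent modulo $\tau$ to one $\bar s\in(t,t+\tau)$,
and along extremals $u(\bar s)$ is a function of $s$ and of a jet of $w$
at $s$. Making this substitution in every slot extends $B$ to a function
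$B_t$, defined for all $s_1,\dots,s_d\notin\Sigma_t$, which is invariant
under $S$ in each slot. Let $\delta^{(i)}$ be the operator $\delta$
acting on the $i$th slot, and put
\[
K_t=\delta^{(1)}\cdots\delta^{(d)}B_t .
\]
This is a function of $d$ independent pairs (instant, jet), with values
in $(\R^{2n})^{\otimes d}$. We claim that, wherever it is defined, it
depends neither on $t$ nor on the samples.

Suppose first that $\Sigma_t\cap\Sigma_{t'}=\emptyset$ and that
$s_1,\dots,s_d\notin\Sigma_t\cup\Sigma_{t'}$ are distinct modulo $\tau$.
By Lemma~\ref{lem:free}(ii), there is an extremal with any given jets at
the $s_i$ and any given samples at $t$ and at $t'$. Add
$\varepsilon_ih_i$ to its Cauchy datum near $s_i$, where the $h_i$ are
test functions with small supports. By Lemma~\ref{lem:free}(i) we obtain
extremals $q^\varepsilon$ with the same samples. The integrand of
\eqref{eq:C} can depend on all of $\varepsilon_1,\dots,\varepsilon_d$
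only where each of the $d$ supports contains, modulo $\tau$, exactly one
integration variable. Therefore
\[
\frac{\partial^d\,C_t[q^\varepsilon]}{\partial\varepsilon_1\cdots\partial\varepsilon_d}
\bigg|_{\varepsilon=0}
=d!\int K_t\cdot(h_1\otimes\cdots\otimes h_d).
\]
The same formula holds for $t'$, and
$C_t[q^\varepsilon]=C_{t'}[q^\varepsilon]$. Hence $K_t=K_{t'}$ at the
given arguments. By continuity, the $s_i$ need not be distinct modulo
$\tau$. Comparison with a third instant removes the restriction on $t$
and $t'$, and the claim follows.

The $K_t$ thus define one smooth symmetric kernel $K$ for all
$(s_1,\dots,s_d)\in\R^d$.

\emph{Step 2: identification of the kernel.} Freeze the arguments and
the tensor indices of all slots except the first. For every $s_1$ we can
compute $K$ with some $t\in(s_1-\tau,s_1)$. So the order of the jet in
the first slot is bounded independently of $s_1$, and we obtain an
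element of $\cA^{2n}$. It satisfies the hypothesis of
Lemma~\ref{lem:form}, with $Y$ a component of
$\delta^{(2)}\cdots\delta^{(d)}B_t$. By Lemma~\ref{lem:sym}, it lies in
the span of the independent forms $\delta J_1,\dots,\delta J_\nu$, where
$J_i$ is the flux of $N_i$. The same holds in every slot. Applying in
each slot a dual basis made of combinations of point evaluations, we get
\[
K=\sum c_{i_1\cdots i_d}\;\delta J_{i_1}\otimes\cdots\otimes\delta J_{i_d}
\]
with a constant symmetric tensor $c$.

\emph{Step 3: lowering the degree.} The functional
$C'=C-\sum c_{i_1\cdots i_d}N_{i_1}\cdots N_{i_d}$ is a constant of
motion. Since $N_i=\int_t^{t+\tau}(A_i(t)/\tau+J_i(s))\,ds$, it has
degree $d$, with a smooth integrand $B'$ such that
$\delta^{(1)}\cdots\delta^{(d)}B'=0$ on $[t,t+\tau]^d$ for all $t$ and
all samples. For any function $f$ of $s$ and of a jet of $w$,
integration by parts gives the homotopy formula
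\[
f=H\delta f+DH'f,\qquad
(H\omega)[w]=\int_0^1w\cdot\omega[\varepsilon w]\,d\varepsilon ,
\]
where $H'$ is a linear operator that preserves smoothness in all
variables and parameters \cite[Chapters~4 and~5]{Olver}. Operators that
act on different slots commute. Applying the formula in every slot, we
can therefore write $B'=\sum_iD^{(i)}B_i$ on the cube, where $D^{(i)}$
is the total derivative in the $i$th slot. Integrate the $i$th term with
respect to $s_i$. This represents $C'$ as a memory functional of degree
$d-1$, with additional samples at $t$ and $t+\tau$. The induction
hypothesis completes the proof.
\end{proof}

\begin{corollary}[Scalar mechanical problems with time delay]
\label{cor:iff}
Let $n=1$ and $F=\frac12(q^{(m)})^2-W(q_0,q_{-1})$, with $W$ satisfying
(T). All constants of motion are polynomials in Noether constants if and
only if $E$ is not affine.
\end{corollary}

\begin{proof}
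Theorem~\ref{thm:main} gives one implication. If $E$ is affine, then $a$
is constant and $\dot q$ solves the corresponding homogeneous equation.
The energy of that equation, evaluated on $\dot q$, is a constant of
motion. Its flux is $J=a\dot q_0\ddot q_{-1}$, and
$\delta J=K_{q^{(3)}}$. Suppose that it is a polynomial in the Noether
constants of symmetries $Q_1,\dots,Q_\nu$. Compare first variations,
using $\delta J_i=K_{Q_i}$. We find that every extremal solves an
equation $q^{(3)}=\sum c_iQ_i$ with constants $c_i$. Its germs then
depend on at most $\nu+3$ parameters, contrary to
Lemma~\ref{lem:free}(ii).
\end{proof}

\section{Pointwise conservation laws for general problems with time delay}
\label{sec:point}

We return to the general $F$ of Problem~\ref{pb}, which may depend on
delayed derivatives. No twist condition is imposed. We assume only the
Legendre condition
\begin{itemize}
\item[(L)] the Hessian of $F$ with respect to $(q_0^{(m)},q_{-1}^{(m)})$
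is positive semidefinite, and its Hessian with respect to $q_0^{(m)}$ is
positive definite.
\end{itemize}
Consider the equations $S^kE=0$, $|k|\le r$, in which the $q_k$ with
$|k|\le r$ are independent unknowns and the other $q_k$ are given
functions. We call this the \emph{folded system of radius} $r$. It is
the Euler--Lagrange system of the delay-free Lagrangian
$\sum_{k=-r}^{r+1}S^kF$. The Hessian of this Lagrangian in the $m$th
derivatives of the unknowns is positive definite: on a nonzero vector
$(v_k)$ all its terms are nonnegative, and the term with the least $k$
such that $v_k\neq0$ is positive. So the folded system is an ordinary
differential system of order $2m$ that can be solved for its highest
derivatives. Every extremal gives a solution of it.

\begin{definition}[Pointwise conservation law of a symmetry]
\label{def:point}
A symmetry $Q$ has a \emph{pointwise conservation law} if there are
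local functions $C$ and $\Lambda_k$, $|k|\le r$, such that
\begin{equation}
\label{eq:law}
DC=\sum_{|k|\le r}\Lambda_k\cdot S^kE,\qquad
\sum_{|k|\le r}S^{-k}\Lambda_k=Q .
\end{equation}
The second equality is required only along solutions of the folded
system of radius $r$.
\end{definition}

This is the usual correspondence between laws and symmetries
\cite{Olver,PH}. The first identity derives the constancy of $C$ from
finitely many Euler--Lagrange equations, and the second says that $Q$ is
the characteristic of the law. In particular, suppose that the equations
allow the memory integral in \eqref{eq:N} to be evaluated, in the sense
that $J=DY+\sum_kM_k\cdot S^kE$ for local functions $Y$ and $M_k$. Then
\eqref{eq:law} holds with $C=A+(S-1)Y$.

\begin{theorem}[Rigidity of pointwise conservation laws with time delay]
\label{thm:point}
Assume (L), and let the symmetry $Q=\xi-\eta\dot q$ have a pointwise
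conservation law. Then there are a finite list $u$ of the variables
$q_k^{(i)}$ and a smooth function $\Theta(s,t,u)$, defined near
$\{s=0,\ \eta(t)\ne0\}$, with the following property. If
$\eta(t_0)\ne0$, then every solution near $t_0$ of the folded system of
radius $2r$, and in particular every extremal, satisfies
\begin{equation}
\label{eq:Theta}
q(t_0+s)=\Theta\bigl(s,t_0,u(t_0)\bigr)\quad\text{for all small }s .
\end{equation}
\end{theorem}

\begin{proof}
The idea is to build a symmetry of the folded system that moves time at
the central site and leaves the given functions untouched. Summing shifts
of \eqref{eq:law}, we get
\[
D\sum_{|i|\le r}S^iC=\sum_{|k|\le2r}Y_k\cdot S^kE,\qquad
Y_0=\sum_{|k|\le r}S^{-k}\Lambda_k .
\]
Apply the operators $\delta_j$, $|j|\le2r$, and use the self-adjointness
of the linearized folded system. It follows that $Y=(Y_k)$ solves this
linearized system along every solution. Moreover, $Y_0=Q$ along every
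solution.

Let $z=(q_k^{(i)})_{|k|\le2r,\,i<2m}$ be the state of the folded system.
Along solutions,
\[
(Y,DY,\dots,D^{2m-1}Y)=Z(t,z,y),
\]
where $Z$ is smooth and $y$ is a finite jet of finitely many of the
given functions. Fix those functions, and put $Z_t=Z(t,\cdot,y(t))$.
Since $Y$ solves the linearized system, the evolution map from $t_0$ to
$t$ carries the vector field $Z_{t_0}$ to $Z_t$. Hence, for a solution
$z(t)$ and small $\varepsilon$, the curve
$z^\varepsilon(t)=\exp(\varepsilon Z_t)z(t)$ is again a solution near
$t_0$. Its central component $x^\varepsilon$ satisfies
\[
\partial_\varepsilon x^\varepsilon
=\xi(t,x^\varepsilon)-\eta(t)\,\partial_tx^\varepsilon,\qquad x^0=q .
\]
Let $\phi_\varepsilon$ be the flow of
$\eta\partial_t+\xi\cdot\partial_q$. By the method of characteristics,
the graph of $x^\varepsilon$ is the image of the graph of $q$ under
$\phi_\varepsilon$. So the curve
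\[
\varepsilon\longmapsto\phi_{-\varepsilon}\bigl(t_0,x^\varepsilon(t_0)\bigr)
\]
lies on the graph of $q$. It is a fixed smooth function of
$\varepsilon$, $t_0$ and $u(t_0)=(z(t_0),y(t_0))$, because
$x^\varepsilon(t_0)$ is a component of
$\exp(\varepsilon Z_{t_0})z(t_0)$. Its time component has derivative
$-\eta(t_0)\ne0$ at $\varepsilon=0$. The implicit function theorem now
gives \eqref{eq:Theta}.
\end{proof}

\begin{corollary}
\label{cor:scalar}
Under the hypotheses of Theorem~\ref{thm:point}, the following hold.
\begin{enumerate}
\item[(i)] If $F,\xi,\eta$ and the $\Lambda_k$ are real analytic and
$\eta$ has no zeros, then every extremal is determined on all of $\R$ by
the finitely many numbers $u(0)$.
\item[(ii)] If $n=1$, $F$ is real analytic and $\eta\not\equiv0$, then
$E$ contains no delayed or advanced argument.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The function $\Theta$ is then analytic. So every extremal is
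analytic on $\R$, and $u(0)$ determines its germ at $0$.

(ii) The linearization of $\delta_0F$ with respect to $q_{-1}$ and that
of $\delta_{-1}F$ with respect to $q_0$ are adjoint differential
operators. Suppose that they are not zero, and let $j\le2m$ be their
common order. Their leading coefficients give a nonzero analytic
function
\[
\mu=\frac{\partial\,\delta_0F}{\partial q_{-1}^{(j)}}
=(-1)^j\frac{\partial\,\delta_{-1}F}{\partial q_0^{(j)}} .
\]
These two expressions show that $\mu$ contains no derivative of order
higher than $j$. If $j=2m$, then $\mu$ is up to sign a second partial
derivative of $F$. In both cases $\mu$ contains only derivatives of
order less than $2m$. By analyticity, we can choose $t_0$ with
$\eta(t_0)\ne0$ and a solution of the folded system of radius $2r$ such
that $S^k\mu\ne0$ at $t_0$ for $-2r\le k\le2r+1$.

Keep $q_{-1}$, and add to $q_0$ a function that is flat at $t_0$ but has
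a nonzero germ there. Near the given solution, the equation $S^kE=0$ can
be solved for $q_{k+1}^{(j)}$ and for $q_{k-1}^{(j)}$. Use it to
determine successively $q_1,\dots,q_{2r+1}$ and
$q_{-2},\dots,q_{-2r-1}$ near $t_0$, with the old initial values. We
obtain a second solution with the same Taylor series at $t_0$ and a
different germ of $q_0$. This contradicts \eqref{eq:Theta}.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

\begin{example}
Let $n=1$, and minimize
$\frac12\int\bigl((q^{(m)})^2+(q-q_{-1})^2\bigr)dt$ subject to
$\int q^4\,dt=l$. For $\lambda\ne0$, conditions (T) and (B) hold, with
$a=1$. The proof of Lemma~\ref{lem:sym} shows that time translation is
the only symmetry. Hence every constant of motion is a polynomial in the
energy. For $m=1$ the energy is
\[
\tfrac12\dot q^2+\lambda q^4-\tfrac12(q-q_{-1})^2
+\int_t^{t+\tau}\bigl(q(s)-q(s-\tau)\bigr)\dot q(s-\tau)\,ds .
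\]
The part outside the integral is the classical Hamiltonian. It is not
conserved, since it is pointwise and nonconstant. For $\lambda=0$,
further constants appear by Corollary~\ref{cor:iff}.
\end{example}

\begin{example}
Minimize $\frac12\int\dot q^2\,dt$ subject to $\int V(q-q_{-1})\,dt=l$.
This is the problem used in \cite{FW} to construct lattice solitary
waves. For $V(\varrho)=\varrho^2/2+\varrho^4/4$ and $\lambda\neq0$,
conditions (T) and (B) hold. The derivation of \eqref{eq:affine}
applies, and \eqref{eq:trace} becomes
\[
\frac{6\varrho}{1+3\varrho^2}\bigl(M\varrho+f(t)-f(t-\tau)\bigr)+2M+\dot\eta=0
\quad\text{for all }\varrho .
\]
Thus $M=\dot\eta=0$ and $f$ is periodic, and then \eqref{eq:Jac} gives
$\ddot f=0$. So every constant of motion is a polynomial in the energy
and the momentum $\dot q-\lambda\int_t^{t+\tau}V'(q-q_{-1})\,ds$.

For the Toda potential $\lambda V(\varrho)=e^\varrho$, the same
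computation gives the same two symmetries. Here $a$ never vanishes, but
the maps in (T) are not onto. With $v=e^{q-q_{-1}}$, the third Toda
integral \cite{Henon} yields the constant of motion
\[
\tfrac13\dot q^3+(\dot q+\dot q_{-1})v
-\int_t^{t+\tau}(\dot q_{-1}^2+S^{-1}v)\,v\,ds .
\]
On the extremals $q=ct$, the three constants are polynomials in the
algebraically independent functions $c$ and $v=e^{c\tau}$. Their leading
homogeneous parts are $c-\tau v$, $c^2/2-\tau cv$ and
$c^3/3-\tau c^2v$. The first two are algebraically independent, and the
third is not divisible by the first. Hence the new constant is not a
polynomial in momentum and energy, and (T) cannot be weakened to
$\det a\ne0$.
\end{example}

\begin{example}
The second-order example of \cite{FL} has
$F=(\ddot q+\ddot q_{-1})^2-\lambda(\dot q+\dot q_{-1})^2$. It is
analytic and satisfies (L). By Corollary~\ref{cor:scalar}(ii), time
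translation has no pointwise conservation law, whatever the number of
derivatives and sites allowed. The symmetry $\xi=1$, $\eta=0$ does have
one, because $E$ is a total derivative. So the hypothesis on $\eta$ is
needed.
\end{example}

\begin{example}
Let $q=(x,y)$ and
$F=\frac12\dot x^2+\frac12\omega^2$, where
$\omega=\dot y-f(x)-h(x_{-1})$. Condition (L) holds, and the
$y$-component of $E$ is $E_y=-D\omega$. The energy flux is
\[
J=\omega\,h'(x_{-1})\dot x_{-1}=D\bigl(\omega\,h(x_{-1})\bigr)+h(x_{-1})E_y ,
\]
so time translation has a pointwise conservation law, although $E$
contains delays when $h$ is not constant. Thus
Corollary~\ref{cor:scalar}(ii) does not extend to systems. As
Theorem~\ref{thm:point} predicts, the extremals form a
finite-dimensional family: $\omega$ is constant,
$\ddot x=-\omega\,(f'+h')(x)$, and $y$ is found by a quadrature.
\end{example}

\end{document}
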